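# On the Length of Movement Plans for Multi-Agent Pathfinding on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvable instances of multi-agent pathfinding on directed graphs are known to have plans of polynomial length. We ask for the degree of this polynomial, in the standard model where agents move one at a time to empty vertices. For $k\ge2$ agents on a strongly connected digraph with $n$ vertices, we show that every solvable instance has a plan with $O(k^2n)$ moves. This is tight whenever $9\le k<n$. On arbitrary digraphs, $O(k^2n\log k)$ moves suffice. So, up to a logarithmic factor, plans are cubic in the worst case, as on undirected graphs.

## 1 Introduction

In multi-agent pathfinding on directed graphs (diMAPF), agents have to reach their destinations by moving along arcs to empty vertices. Figure 1 shows an example, a one-way ring with a passing place.

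```
            +--> u0  --+
            |          v
   +---> u(n-2)        u1 ---+
   |        |          ^     |
   |        +--> u0' --+     |
   +--- ... <-- u3 <-- u2 <--+
```
*Figure 1: A one-way ring with a passing place*

If an agent on the ring has gone one vertex too far, the previous state can be restored by sending all agents around the ring. On an undirected graph, one move would do. This matters because the classical solution methods bring a few agents to a place where they can be exchanged, and then take back all the preparatory moves.

Kornhauser et al. [5] showed that the worst-case plan length on undirected graphs with $n$ vertices is $\Theta(n^3)$. Botea et al. [4] obtained cubic plans on strongly biconnected digraphs with at least two empty vertices. Nebel [7] proved diMAPF NP-hard and formulated the *short solution hypothesis*: on strongly connected digraphs, plan length is bounded by a polynomial $p(n)$. He showed that $2n^2p(n)$ moves then suffice on all digraphs.

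Nebel later proved the hypothesis [8, 9]. His simulation of undirected plans gives $p(n)=O(n^5)$. The algorithm of Ardizzoni et al. [1] for strongly connected digraphs uses $O(kn^2c)$ moves, for $k$ agents and corridors of length at most $c$, a bound that is quartic in the worst case. Finer bounds are known for undirected graphs [2, 6].

These bounds pay once for taking back moves, and again for rearranging a strongly connected component whenever an agent enters or leaves it. We ask whether either cost is real. The first is not: on strongly connected digraphs, the worst case is $\Theta(k^2n)$ for $9\le k<n$ (Theorems 1 and 12). This includes the case of one empty vertex, which was singled out in [7]. The second cost is at most a factor of $O(\log k)$, and it is constant if the corridors inside the components have bounded length (Theorem 14). Throughout, simultaneous rotations of fully occupied cycles are not allowed.

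There are two main ideas. First, preparatory moves need not be taken back if they do not depend on which agents are to be exchanged, since their effect can be allowed for in advance. Second, most of the rearranging in a component can be transferred to a nearby time at which the component has at least as many empty vertices.

## 2 Notation and Terminology

Let $D=(V,A)$ be a digraph without loops, $n=|V|$, and $G$ its underlying simple graph. An edge of $G$ is *two-way* if both of its arcs are in $A$. Paths and cycles of $D$ are directed and simple, and cycles have at least three vertices. Neighbors, leaves, bridges and blocks refer to $G$. The digraph is *strongly biconnected* if it is strongly connected and $G$ is biconnected. For a subgraph $X$, we write $|X|$ for its number of vertices.

A *junction* is a vertex of degree at least three, and a *star* is a junction with three of its neighbors. A *core* is a component with more than one vertex of the graph obtained by deleting all bridges. A *corridor* is a maximal path of bridges whose inner vertices have degree two. It is *inner* if both ends are junctions, and a *dead end* otherwise. The *demand* of a corridor with $\ell$ edges is $\ell+2$ if it is inner, and $\ell+1$ otherwise. We write $\nu(G)$ for the largest demand, with $\nu(G)=2$ if there is no corridor.

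Let $R$ be a set of $k$ agents. A *state* is an injection $\sigma:R\to V$. Its $h=n-k$ empty vertices are *holes*. A *move* takes an agent along an arc to a hole, and a *plan* is a sequence of moves. We write $d(\sigma,\tau)$ for the length of a shortest plan from $\sigma$ to $\tau$. Holes may be filled with *dummy* agents, whose moves are deleted afterwards.

For a permutation $\pi$ of $R$, let $\sigma\pi=\sigma\circ\pi$. Renaming agents shows that $d(\sigma\pi,\tau\pi)=d(\sigma,\tau)$. The *cost of $\pi$ at $\sigma$* is $d(\sigma,\sigma\pi)$, and $\pi$ is *realizable* at $\sigma$ if this is finite. A transition from $\sigma$ to $\sigma'$ is *reversible at cost $L$* if both $d(\sigma,\sigma')$ and $d(\sigma',\sigma)$ are at most $L$. Renaming gives three rules, the first two of which we use without mention.

* **(R1)** The cost of a product at $\sigma$ is at most the sum of the costs of its factors at $\sigma$.
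* **(R2)** A transition that is reversible at cost $L$ changes the cost of a permutation by at most $2L$.
* **(R3)** If a plan of length $L$ from $\sigma$ to $\tau$ visits $\sigma_1,\dots,\sigma_m$ in this order, then $d(\sigma,\tau\pi_m\cdots\pi_1)\le L+\sum_i d(\sigma_i,\sigma_i\pi_i)$. We say that $\pi_i$ is *inserted* at $\sigma_i$.

We rely on the following known results.

* **(K1)** If a two-way edge of a strongly connected digraph is not a bridge, one of its arcs can be deleted without losing strong connectivity [3].
* **(K2)** The blocks of a strongly connected digraph are strongly connected. If $D$ is strongly biconnected, every strongly biconnected sub-digraph $H$ with $3\le |H|<n$ has an *ear*: a path with distinct ends in $H$ and a nonempty interior outside $H$ [11, proof of Theorem 8, and Theorem 9].
* **(K3)** Consider undirected moves with one hole on a biconnected graph that is not a cycle and has at least four, but not exactly seven, vertices. The realizable permutations are the even ones if the graph is bipartite, and all permutations otherwise [10].
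* **(K4)** Let $\alpha=(a_1\dots a_r\,b_1\dots b_s)$ and $\beta=(c_1\dots c_t\,b_1\dots b_s)$, where all points are distinct, $r,s,t\ge1$ and $r+s+t\ge7$. Some product of $O(1)$ factors $\alpha^{\pm1},\beta^{\pm1}$ is a 3-cycle ([5]; the products are listed in [8, proof of Lemma 11]).
* **(K5)** 3-cycles whose supports have a common point generate the alternating group on the union of their supports.

The last fact is elementary. It implies that if every pair from a set of agents lies in a 3-cycle of cost at most $L$, then every 3-cycle on that set has cost $O(L)$.

## 3 A Lower Bound for Plan Length

The lower bound adapts the idea behind the cubic example of Kornhauser et al. [5]: on a ring, an agent can overtake only once per lap.

**Theorem 1.** *For $9\le k<n$, there is a solvable instance with $k$ agents on a strongly biconnected digraph with $n$ vertices that requires $\Omega(k^2n)$ moves.*

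*Proof.* In Figure 1, place the agents on the cycle $u_0,\dots,u_{n-2}$. The goal is to reverse their order on the same vertices, followed by an exchange of two consecutive agents if this is needed to make the permutation even. A move against an arc can be simulated (Lemma 2 below), so the instance is solvable by (K3), using dummies.

Consider the cyclic order of the agents. If $u_0$ and $u_0'$ are both occupied, the agent that arrived first counts as being ahead. The order changes only when the later one departs first, and this changes the orientation of $k-2$ triples. Hence there are at least $\binom k3/(k-2)-1=k(k-1)/6-1$ departures from $\{u_0,u_0'\}$. An agent makes $n-1$ moves from one of its departures to the next. So every plan has at least $(k(k-1)/6-1-k)(n-1)$ moves. ∎

## 4 Exchanging Agents on Strongly Connected Digraphs

In this section and the next, $D$ is strongly connected. We build plans from two familiar operations [1, 8, 11].

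**Lemma 2.**

*(a) Given a path from an occupied vertex $p$ to a hole $q$, there is a plan, called a* shift, *that uses each arc of the path once and changes the occupied set only by replacing $p$ with $q$.*

*(b) If a cycle $C$ contains a hole, every rearrangement of its agents on $C$ that keeps their cyclic order, called a* turn, *can be done with at most $3|C|$ moves per agent.*

*Proof.* (a) The last agent on the path walks to $q$, the one before it walks to the vertex that the last one came from, and so on.

(b) Unroll the cycle. The targets can be lifted, in order, to lie less than $3|C|$ ahead of the agents. If an agent short of its target is blocked, its successor is short of its target too. As there is a hole, some such agent can move. ∎

By (a), every occupied set can be reached with $\min(k,h)\,n$ moves. A turn is reversible at cost $O(k|C|)$, and dummies do not add to this cost. It can put the holes of $C$ and one chosen agent of $C$ on any prescribed distinct vertices of $C$.

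A *step* is a move along an edge of $G$ in either direction. A step on a one-way edge is a turn of a cycle through that edge. So a step in a block $B$ is reversible at cost $O(k|B|)$, and reachability is symmetric and depends only on $G$. By (K1), **we may therefore assume that the two-way edges are exactly the bridges**. Note also that if a star holds two agents and two holes, the agents can be exchanged by $O(1)$ steps.

We do not try to make every transposition cheap. It is enough to make it a cheap option within one fixed plan. Let $\Gamma$ be the set of all transpositions or of all 3-cycles of $R$. An *$L$-switch for $\Gamma$* is a pair of states $(\sigma,\tau)$ such that
$$d(\sigma,\tau\gamma)\le L\qquad\text{for all }\gamma\in\Gamma\cup\{\mathrm{id}\}.$$
Nothing is required of $d(\tau,\sigma)$.

**Lemma 3.** *Suppose there is an $L$-switch for $\Gamma$. For every state $\sigma'$ and every $j\ge1$, there is a state $\tau'$ such that $d(\sigma',\tau'\gamma)\le j(L+kn)$ for all products $\gamma$ of at most $j$ elements of $\Gamma$.*

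*Proof.* With $kn$ moves we get from $\sigma'$ to $\sigma\pi$ for some $\pi$. Since $d(\sigma\pi,\tau\pi\gamma)=d(\sigma,\tau\pi\gamma\pi^{-1})$ and $\Gamma$ is closed under conjugation, $\tau'=\tau\pi$ works for $j=1$. Now repeat from $\tau'$. ∎

In our first switch, one agent travels past all the others.

**Lemma 4.** *Suppose $D$ has a Hamiltonian cycle and a junction. If $h\ge1$, there is an $O(kn)$-switch for 3-cycles. If $h\ge2$, there is also one for transpositions.*

*Proof.* For the first claim we may assume $k\ge3$. A chord of the Hamiltonian cycle $C$ forms, with a subpath of $C$, a cycle $C'$ with $3\le|C'|<n$. Let $w=\min(|C'|,k)-1$, so that $2\le w<k$. Occupy $w$ vertices on $C'$ and $k-w$ vertices off it. Number these positions $1,\dots,k$ along $C$, with $1,\dots,w$ on $C'$. The permutations of positions $\alpha=(1\,2\dots k)$ and $\beta=(1\,2\dots w)$ take at most $n$ moves each. So all their powers cost $O(kn)$, and so do the powers of the conjugate $\beta'=(2\,3\dots w{+}1)$.

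Applying $\beta'$ and then $\beta^{-1}$ gives a 3-cycle on $\{1,w,w+1\}$. Any two of the positions $1,\dots,w+1$ can be sent to $w+1$ and $1$ by three powers of $\beta$ and $\beta'$. By (K5) and conjugation with powers of $\alpha$, every 3-cycle within $w+1$ cyclically consecutive positions costs $O(kn)$.

Let $c$ be the agent at position $w$. A *round* applies $\beta$ and then $\alpha^{w-1}$. It takes at most $wn$ moves, returns $c$ to position $w$, and keeps the cyclic order of the other agents. It replaces the agents at positions $1,\dots,w-1$ by the $w-1$ agents preceding them in that order.

During $\lceil (k-1)/(w-1)\rceil$ rounds, which take $O(kn)$ moves, every agent $x\neq c$ therefore starts some round at one of the positions $1,\dots,w-1$. At that moment we can insert, at cost $O(kn)$, a 3-cycle on $c$, $x$ and the predecessor of $x$ among the agents other than $c$. By (K5), every 3-cycle is a product of a bounded number of these. Repeating the sequence of rounds that often gives the switch, by (R3).

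If $h,k\ge2$, run this switch twice as in Lemma 3, and then go to an occupied set with two agents and two holes on a star. There, one fixed transposition can be inserted at cost $O(kn)$. Every transposition is the product of this one and at most two 3-cycles. ∎

Next we deal with a single hole.

**Proposition 5.** *If $D$ is strongly biconnected, $G$ is not a cycle, $n\ge8$ and $h=1$, there is an $O(n^2)$-switch for 3-cycles.*

*Proof.* By Lemma 4, we may assume that there is no Hamiltonian cycle. We show that any two agents $a,b$ lie in a 3-cycle of cost $O(n^2)$. By (K5), we can then take $\sigma=\tau$.

Start with a cycle and add ears until all vertices are covered. The resulting sub-digraph has at most $2n$ arcs, and each ear lies on a cycle that uses an earlier arc. So from any cycle $C_1$ of this sub-digraph there is a sequence of its cycles $C_1,\dots,C_m$, consecutive ones sharing an arc, such that $C_m$ contains a given vertex. In a shortest sequence, that vertex lies only on $C_m$, and each arc lies on at most two cycles. Thus $\sum|C_i|\le4n$.

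One turn of $C_i$ puts the hole and a chosen agent on an arc of $C_{i+1}$. So we can bring the hole to a cycle through $a$, and then both to a cycle $C$ through $b$, reversibly at cost $O(n^2)$.

Replace $C$ by a cycle of $D$ whose vertex set contains that of $C$ and is maximal. Take an ear of $C$, and close it by a subpath of $C$ to a cycle $C'$. Both $X=C-C'$ and $Y=C'-C$ are nonempty, the former by maximality. Put $\Theta=C\cup C'$, and turn the hole to the first common vertex. The turns that leave the hole there are the powers of two permutations $\alpha,\beta$ of the form in (K4).

Any two agents of $\Theta$ can be brought, in some order, to a fixed vertex of $X$ and a fixed vertex of $Y$ by three such turns. This is clear if one is in $X$ and the other in $Y$. Otherwise both are on one cycle, say $C$. A proper nonempty interval of cyclically ordered positions is not invariant under a nontrivial rotation, so some power of $\alpha$ puts exactly one of them in $X$. A power of $\beta$ now places the other one, and a power of $\alpha$ places the first.

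If $|\Theta|\ge8$, we can thus conjugate the 3-cycle of (K4) to one containing $a$ and $b$. If $|\Theta|\le6$, then (K3) gives such a 3-cycle with $O(1)$ steps.

If $|\Theta|=7$, add an ear to $\Theta$. If the ear has at most five inner vertices, use (K3) again. Otherwise close it within $\Theta$ to a cycle $C''$, which has at least eight vertices. By $O(1)$ turns in $\Theta$, bring $a$ and the hole onto $C''$. Turn $a$ into the interior of the ear, keeping the hole in place. If $b$ is still in $\Theta$, bring it and the hole onto $C''$ by $O(1)$ turns in $\Theta$. Now repeat the argument with $C''$ in place of $C$. ∎

With two holes, agents can be exchanged at any junction. We first show how to get them there inside a core.

**Lemma 6.** *Let $v$ be a vertex of a core $K$. One hole of $K$, or two holes of $K$, or two holes and a given agent $a$ of $K$, can be brought onto a cycle through $v$ by moves inside $K$, reversibly at cost $O(k|K|)$.*

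*Proof.* Call these objects *items*, and fill the other holes with dummies. Every edge of $K$ lies on a cycle. So from any cycle of $K$ there is a sequence of cycles, consecutive ones intersecting, whose last member contains a given vertex. In a shortest sequence, that vertex lies only on the last cycle, and the total length is at most $2|K|$. Along such sequences we carry the first hole to the second, then both to $a$, and then all items to $v$.

It remains to pass the carried items from a cycle $C$ to the next cycle $C'$ by $O(1)$ turns. If $C\cap C'$ has room for them, one turn of $C$ suffices. Otherwise we first park a hole, and if necessary also $a$, on $C'-C$. To park an item, turn $C$ to bring it to a common vertex, and then turn $C'$, leaving all other items in place. There is enough room since $|C'|\ge3$. The turns are possible because the parked hole is on $C'$ and the other hole is on $C$. ∎

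**Lemma 7.** *Suppose $h\ge2$ and $D$ has no Hamiltonian cycle. Let $a$ be an agent in a core $K$.*

*(a) If $K$ has at least two holes and $b$ is in $K$ or adjacent to it, then $(a\,b)$ costs $O(k|K|)$.*

*(b) If $K$ has at least one hole and $b$ is in $K$, then $(a\,b)$ costs $O(kn)$.*

*Proof.* (a) Suppose first that $a$ and two holes are on a cycle $C$. If $b$ is off $C$ but adjacent to it, one turn puts $a$, $b$ and the holes on a star. If $b$ is on $C$, take an agent or dummy $w$ off $C$ and adjacent to it, and use $(a\,b)=(a\,w)(b\,w)(a\,w)$.

If $b$ is outside $K$, Lemma 6 leads to the first of these cases. Otherwise gather $a$ and two holes on a cycle. Unless $b$ is on it, carry them towards $b$ as in Lemma 6, but stop at the last cycle but one, $C$. Then $b$ is on $C'-C$, where $C'$ is the last cycle. If $C'$ contains all vertices of $C$, we are in the second case. If not, turn $C$ to put $a$ on $C-C'$ and a hole on $C'$. Then turn $C'$, keeping the holes in place, to put $b$ on a vertex of $C'-C$ adjacent to $C$.

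(b) If $K$ has only one hole, there is another in a component of $G-K$, attached by a bridge $uz$ with $u\in K$. Bring this hole to $z$, crossing cores by Lemma 6. If $u$ is empty, fill it by a step inside $K$. Move the agent on $u$ to $z$, and apply (a). ∎

For trees we need a quantitative form of the usual exchange argument (compare [2]). Let $W(G)=\sum\min(k,\ell+1)$, where the sum is over all corridors and $\ell$ is the number of edges of the corridor. A *fork* is a junction of degree three together with two adjacent leaves.

**Lemma 8.** *Let $T$ be a tree with a junction, at most $k$ agents and at least $\nu(T)$ holes. Any two agents $a,b$ can be brought onto a star with two holes by $O(W(T)\,|T|)$ steps, using each edge of a fork only $O(1)$ times.*

*Proof.* Say that $a$ is *docked* if it is on a junction $u$ and at least two *branches*, that is, components of $T-u$, contain holes.

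Suppose $a$ is on a corridor, at distance $i\ge1$ from an end $u$ that is a junction, with at least $i+1$ holes on that side of $a$. We can clear the way by at most $\min(k,i)$ shifts to holes beyond $u$, and then walk $a$ to $u$, where it is docked. Call this an *advance*.

If $a$ is not docked initially, consider its corridor. If $a$ is on a junction, take the corridor leading to the holes. Let it have $\ell$ edges. If it is inner, there are at least $\ell+2$ holes, so an advance to one of its ends is possible. If it is a dead end, there are at least $\ell+1$ holes, so an advance to its junction is possible.

Now let $a$ be docked at $u$. Let $Y$ be the branch containing $b$, entered by a corridor with $\ell$ edges. The first vertex of any branch with a hole can be vacated by a shift inside that branch. If at least two holes are outside $Y$, we can therefore perform the following *pull*.

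1. Make sure that two branches $X,X'\ne Y$ have holes. If the holes outside $Y$ are all in $X$, then $Y$ has a hole. So $a$ can step into $Y$, let the first agent of a third branch $X'$ pass into $X$, and return.
2. Let $a$ step into $X'$. The agent nearest to $u$ on the path from $u$ to $b$ walks through $u$ into $X$, and $a$ returns.

If the agent in the second part is $b$, we stop when it is on $u$, and are done. Otherwise $a$ is docked again and $Y$ has gained a hole.

If the corridor is a dead end, $Y$ has at most $\ell-1$ holes, so we can pull until we are done. If it is inner, we can pull until we are done or $Y$ has at least $\ell+1$ holes. In the latter case $a$ advances to the far end, with $b$ still ahead of it, and we repeat. After the initial docking, each corridor is handled at most once, by $O(\min(k,\ell+1))$ pulls and shifts of $O(|T|)$ steps each.

An agent departs from a leaf of a fork only in the initial docking, in the final pull, or in a pull at the junction of that fork. There is at most one pull at that junction, since either $Y$ is a leaf or only two holes fit outside $Y$. ∎

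A long corridor may need many holes. Bringing them through a core is cheap, but undoing this by turns would cost a turn for each hole. So we send the holes on a fixed tour that is never undone, and make sure that one agent stays behind in each core.

**Proposition 9.** *If $G$ has a junction and $h\ge\nu(G)$, there is an $O(kn)$-switch for transpositions.*

*Proof.* If $D$ has a Hamiltonian cycle, use Lemma 4. Otherwise, if some core has at least $k+2$ vertices, put all agents in it and use Lemma 7 with $\sigma=\tau$. So assume that all cores have at most $k+1$ vertices. Then $G$ has a bridge.

*Reducing the graph.* The components left by deleting the bridges are the nodes of a tree. List its $N$ nodes in breadth-first order, starting with one that contains a junction, and let $G_i$ be induced by the first $i$ nodes. For $i\ge\min(4,N)$, the graph $G_i$ has a junction and a bridge. Take the least such $i$ with $\kappa_i:=|G_i|-\nu(G_i)\ge k$.

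If $i\le4$, then $\kappa_i\le4(k+1)$. Otherwise $\kappa_{i-1}<k$. Deleting the last node removes at most $k+1$ vertices. If this merges two corridors, the lower one is a single edge, by the breadth-first order. Hence $\nu(G_{i-1})\le\nu(G_i)+2$ and $\kappa_i\le2k+2$.

We may thus replace $G$ by $G_i$ and raise the number of agents to $\kappa_i=O(k)$. From now on $h=\nu(G)$. One corridor has at least $h-2$ edges, so all others together have at most $k+1$. Therefore $W(G)=O(k)$, and there are $O(k)$ corridors and cores. If there is no core, Lemma 8 finishes the proof with $\sigma=\tau$.

*Pieces.* Group the bridges into trees, called *pieces*, by joining two bridges whenever they share a vertex outside the cores. A vertex of a piece that lies in a core is a leaf of the piece, called a *port*. Each corridor lies in one piece. Let $\nu_F$ be the largest demand, in $G$, of a corridor of the piece $F$, and choose $F^*$ with $\nu_{F^*}=h$.

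Cores and pieces form a tree under incidence. Root it at a core $K_0$ incident with $F^*$. For a piece $F$ with parent $K$, put $F^\circ=F-K$. This has at least $\nu_F-2$ vertices. A state is *ready for $K$* if $K$ has two holes. It is *ready for $F$* if, in addition, $F^\circ$ has at least $\nu_F-2$ holes.

**Claim.** *Let a state be ready for $F$, and let $a$ be in the parent $K$ of $F$. If $b$ is in $F^\circ$, then $(a\,b)$ costs $O(k(|K|+|F|))$. If $b$ is in a child $K'$ of $F$, it costs $O(k(|K|+|F|+|K'|))$.*

By Lemma 6 and one more turn, put $a$ and two holes on the port of $F$ in $K$ and two of its neighbors in $K$. Let $T$ be $F$ with this fork added.

If $b$ is in $K'-F$, make sure that $K'$ has two holes. A missing hole is supplied by a shift, made of steps along $T$, from the port of $K'$ to a hole. If the port is empty, first fill it by a step inside $K'$. Then gather two holes of $K'$, and $b$ if it is still in $K'$, on a fork at this port, and add the fork to $T$.

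Now $T$ contains $a$, $b$ and at least $\nu_F\ge\nu(T)$ holes, and $W(T)=O(k)$. Apply Lemma 8. The only one-way edges of $T$ are those of the added forks, and they are used $O(1)$ times. So everything is reversible within the stated cost, which proves the claim.

*The tour.* Start from any state that is ready for $F^*$. List all cores and pieces, beginning with $K_0,F^*$ and with parents before children. Visit them in this order and then in the reverse order, making the state ready for each as follows.

* For a core $K$: while it has fewer than two holes, shift from a vertex of $K$ to a hole outside $K$.
* For a piece $F$ with parent $K$: first make the state ready for $K$. Then, while $F^\circ$ has too few holes, shift from a vertex $p$ of $F^\circ$ to a hole outside $K\cup F^\circ$. If $p$ lies in a core that has a hole, use that hole.

The required holes exist because $h\ge\nu_F$. Whenever a shift would enter and leave a core that has a hole, split it into a shift to that hole, followed by a shift from there onward. A single shift takes at most one agent out of any core, so with these rules no core ever has more than two holes. Before splitting there are $O(k+W(G))=O(k)$ shifts, and each takes $O(n)$ moves, also after splitting.

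*Anchors.* We modify the tour so that one agent of each core, its *anchor*, never leaves the core. The anchor $a_0$ of $K_0$ may be any of its agents.

Consider, in order of time, the moves that leave a core $K$. Let such a move start at $p$. Just before it, $K$ has at most one hole. If it has one, consider this moment. If $K$ is full, consider the moment just before the last agent entered. If $K$ has been full from the start, simply choose its anchor off $p$.

At the moment considered, $K$ has a single hole $q$. If the anchor is on $p$, add a shift from $p$ to $q$ and a shift from $q$ to $p$. The first takes the anchor to an out-neighbor of $p$. The second fills $p$ from an in-neighbor, which is a different vertex because cores have no two-way edges. So the occupied set is restored, and another agent will leave. The tour still has $O(kn)$ moves.

*Every agent meets an anchor.* We show that for every agent $x$ there are a core $K$ and a moment in the first half of the tour at which $x$ is the anchor of $K$ or can be exchanged with it at cost $O(kn)$. If $K\ne K_0$, this moment is no earlier than the one at which the state has been made ready for the parent of $K$. Note that in the first half, all holes and shifts stay within the cores and pieces visited so far.

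* If $x$ starts in $K_0$, apply Lemma 7 at the start.
* Suppose $x$ starts in $F^\circ$, where $F$ has parent $K$. It does not move before the visit of $F$. If it is still in $F^\circ$ when the state has been made ready for $F$, apply the claim. Otherwise it has entered $K$. As $K$ had two holes and the shift was split there, one hole was left after $x$ entered, and Lemma 7 applies.
* Suppose $x$ starts in $K-F$, where $F$ is the parent of $K$. The first agent to leave $K$ is the one on the port of $F$. If it leaves during the visit of $F$, the port stays empty and no other agent leaves until that visit ends. So, at the end of that visit or later, $x$ is in $K$ together with a hole, and Lemma 7 applies. The same holds if the port is empty from the start.

*The switch.* Let $K_0,F_1,K_1,\dots,F_m,K_m=K$ be the path in the rooted tree, and let $a_i$ be the anchor of $K_i$. Insert $(a_{i-1}\,a_i)$ at the end of both visits of $F_i$, and $(a_m\,x)$ at the moment just found. The product is
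$$(a_0\,a_1)\cdots(a_{m-1}\,a_m)\,(a_m\,x)\,(a_{m-1}\,a_m)\cdots(a_0\,a_1)=(a_0\,x).$$
If $x=a_m$, omit the middle factor and one of its neighbors. By the claim, the total cost is $O(kn)$.

The tour ends in a state that is ready for $F^*$, with $a_0$ in $K_0$. So we can run three tours with the same $a_0$. Since $(x\,y)=(a_0\,x)(a_0\,y)(a_0\,x)$, they form a switch. ∎

## 5 An Upper Bound for Strongly Connected Digraphs

If $h=0$, nothing moves. If $G$ is a path or a cycle, Lemma 2 reaches every reachable state with $O(kn)$ moves. So let $h\ge1$, and let $G$ have a junction. Following Kornhauser et al. [5], we divide the agents into *classes*, each of which can be permuted in its own part of the graph, its *territory*. We give the details because we also need to know how classes change when an agent is replaced.

For $h=1$, the territories are the blocks. The *gate* of a block $B$ is its vertex nearest to the hole, and its class consists of the agents on its other vertices. The classes partition $R$ and are not changed by moves. Only moves inside $B$ affect the class of $B$. So the realizable permutations are the products of permutations realizable inside the single blocks.

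For $h\ge2$, call a corridor *long* if it has at least $h-1$ edges. Delete the edges of all long corridors, and call a resulting component a *zone* if it contains a junction of $G$. The territory $T_Z$ of a zone $Z$ consists of $Z$ and the first $h-1$ edges of each incident long corridor. It is strongly connected, has a junction and at least $h$ vertices, and satisfies $\nu(T_Z)\le h$.

Let $c=v_0v_1\dots$ be a long corridor with $v_0\in Z$, and let $X$ be the set of vertices beyond $v_{h-1}$, as seen from $Z$. List the agents in $X$, followed by those on $v_{h-1},\dots,v_0$ in this order. There are at least $|X|$ of them. Let $O_c$ consist of the first $|X|$. The class of $Z$ is the set of agents that lie in $O_c$ for none of the long corridors $c$ at $Z$.

**Lemma 10.** *Let $h\ge2$.*

*(a) The classes are disjoint and are not changed by moves. If all holes are in $T_Z$, the class of $Z$ consists of the agents in $T_Z$.*

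*(b) A permutation is realizable if and only if it maps each class to itself and fixes all other agents.*

*(c) If one agent is removed and a new one is put on a hole, each class loses at most one member.*

*Proof.* (a) Steps within $X\cup\{v_0,\dots,v_{h-1}\}$ do not change $O_c$. An agent that steps out of this set is last in the list and leaves at least $|X|$ agents behind, so it is not in $O_c$. Entering is the reverse step. Thus $O_c$ is invariant.

If all holes are in $T_Z$, then $O_c$ is the set of agents in $X$. This describes the class, and shows that the sets $O_c$ at $Z$ are disjoint. For another zone and its corridor $c'$ towards $Z$, the vertices defining the list include $T_Z$, and hence all holes. So all listed agents are in $O_{c'}$, and the two classes are disjoint.

(b) Proposition 9, applied to $T_Z$, shows that all permutations of a class are realizable. Conversely, realizable permutations preserve the classes by (a). Suppose an agent can traverse an edge of $Z$, or the first edges of two long corridors at $Z$. Then it can leave each of the lists at $Z$, so it is in the class of $Z$. An agent in no class therefore moves along at most one corridor. No agent can pass it there, so its position is determined by the occupied set.

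(c) An old agent joins $O_c$ only if the removed agent was in $O_c$, and then only one does. The removed agent lies either in the class of $Z$ or in exactly one of the sets $O_c$ at $Z$. ∎

The next statement says that we pay only for the agents whose positions matter.

**Proposition 11.** *Let $\tau$ be reachable from $\sigma$, and let $J\subseteq R$ contain at most $j\ge1$ agents of each class. There is a permutation $\pi$, realizable at $\tau$ and fixing every agent of $J$, with $d(\sigma,\tau\pi)=O(jkn)$.*

*Proof.* Let $\sigma'$ be a state with all holes in a territory $T$. We first find a state $\tau'$ and a set $\Lambda_T$ of permutations of the class of $T$, including the identity, with two properties:

1. $d(\sigma',\tau'\gamma)=O(jk|T|)$ for all $\gamma\in\Lambda_T$.
2. Every realizable permutation agrees with some $\gamma\in\Lambda_T$ on the agents of $J$ in this class.

If $h\ge2$, take the products of at most $j$ transpositions, using Proposition 9 and Lemma 3. If $h=1$ and $T$ is a cycle or has at most seven vertices, take $\tau'=\sigma'$ and all permutations realizable in $T$.

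For the other blocks, Proposition 5 and Lemma 3 provide all products of at most $j$ 3-cycles. These suffice if the class has at least $j+2$ agents. Otherwise they include all even permutations of the class. If odd ones are realizable too, then $T$ is not bipartite. Steps of the hole along a closed walk of odd length $O(|T|)$ then give one odd permutation at $\tau'$, at cost $O(|T|^3)=O(jk|T|)$. We add its products with the even permutations.

Now go through the territories in any order. For each, shift all holes into it and run the plan for $\gamma=\mathrm{id}$. Finally, shift to the occupied set of $\tau$. We arrive at $\tau\rho$ for some realizable $\rho$. If we instead choose $\gamma_T\in\Lambda_T$ in each territory, we arrive at $\tau\pi$ with $\pi=\rho\prod_T\gamma_T$. Choose the $\gamma_T$ so that their product agrees with $\rho^{-1}$ on $J$.

The territories have total size $O(n)$, so the work inside them takes $O(jkn)$ moves. There are $O(n/h)$ territories, and moving the holes to one takes at most $\min(k,h)\,n$ moves. Since $\min(k,h)\cdot n/h\le2k$, this adds $O(kn)$ moves. ∎

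Taking $J=R$ gives the short solution hypothesis with a bound that matches Theorem 1.

**Theorem 12.** *Every solvable diMAPF instance with $k$ agents on a strongly connected digraph with $n$ vertices has a plan with $O(k^2n)$ moves.*

## 6 An Upper Bound for Arbitrary Digraphs

Let $D$ now be arbitrary, and fix a plan that solves a given instance. As in [7, Theorem 4], consider a strongly connected component $H$ and the *events* at which an agent enters or leaves it. There are $m\le2k$ events. They divide time into *epochs* $0,\dots,m$. Let $\sigma_i$ and $\tau_i$ be the states of $H$ at the start and the end of epoch $i$.

Keep $\sigma_0$, $\tau_m$ and the events, each with its agent and its vertex. A *schedule* is any sequence $\sigma_0,\tau_0,\dots,\sigma_m,\tau_m$ such that $\tau_i$ is reachable from $\sigma_i$ in $H$, and the next event transforms $\tau_i$ into $\sigma_{i+1}$. Any choice of schedules for all components gives a solution. We make the moves between components in their original order, and before each of them complete the current epochs of the two components involved.

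Using Theorem 12 in every epoch would lose a factor of $k$. We avoid this by placing only the few agents that matter before there is again as much room. Assume that the underlying graph of $H$ has a junction, and let $\nu$ be the value of $\nu(\cdot)$ for that graph. If $H$ has $h_i$ holes in epoch $i$, call $\lambda_i=\min(h_i,\nu)$ the *level* of the epoch.

**Lemma 13.** *Let $i<j$ be epochs of a schedule. Suppose that $\lambda_j\ge\lambda_i\ge2$ and no epoch in between has level above $\lambda_i$, or that $\lambda_i=1$ and $j$ is the next epoch of positive level. Then there is a set $J$ of agents of $\tau_i$, with $O(j-i)$ agents from each class, such that:*

*(a) $J$ contains all agents of $\tau_i$ that leave before epoch $j$;*

*(b) every permutation that is realizable at $\tau_i$ and fixes each agent of $J$ is realizable at $\sigma_j$, where it is taken to fix the agents that have entered.*

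*Proof.* Put the leaving agents into $J$. If $\lambda_i=\nu$, this suffices, because all permutations are realizable at $\sigma_j$ by Proposition 9.

Suppose $2\le h_i<\nu$. We follow the agents from $\tau_i$ to $\sigma_j$, but hide some of them, so that the visible state always has $h_i$ holes. An entering agent is hidden. When a visible agent leaves, a hidden agent is made visible. One is available, except possibly at the last event, and in that case we stop just before this event.

The moves of visible agents are legal in the visible state. So, by Lemma 10, each class of the visible state loses at most one member per event. Add to $J$ all agents of $\tau_i$ that are ever lost from their class. A permutation as in (b) only permutes agents that stay together in one class. It is therefore realizable in the last visible state. That state is $\sigma_j$, possibly with one additional agent, which the permutation fixes and whose moves can be deleted.

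Suppose $h_i=1$. If the next event is an exit, it suffices again to delete the moves of the leaving agent. Otherwise an agent enters at the hole, nothing can move, and then an agent leaves. For each block whose gate has changed, add to $J$ the agent that is on its new gate in $\tau_i$. This agent belongs to the class of that block. Also add the classes of all blocks with at most seven vertices.

Consider the factor, in a block $B$, of a permutation as in (b). If the gate of $B$ is unchanged, the factor is still realizable. If the gate has changed and $B$ is a cycle or has at most seven vertices, the factor is the identity. In the remaining case, it only permutes agents that are on neither gate, and it is even if $B$ is bipartite. So it is realizable by (K3). ∎

**Theorem 14.** *Every solvable diMAPF instance with $k\ge2$ agents on a digraph with $n$ vertices has a plan with*
$$O\big(k^2n\cdot\min(\log k,\ \ell+1)\big)$$
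*moves. Here $\ell$ is the largest number of edges of a corridor in the underlying graph of a strongly connected component, or $0$ if there is no such corridor.*

*Proof.* There are at most $kn$ moves between components. So it suffices to find, for each component $H$, a schedule with
$$\sum_i d(\sigma_i,\tau_i)=O\big(k^2|H|\min(\log k,\ell+1)\big).$$
If $H$ has no junction, each epoch costs $O(k|H|)$ and we are done.

Otherwise rank the epochs by level, and within a level by time, with later epochs ranking higher. Epochs of level 0 contain no moves. The *partner* of an epoch of level 1 is the next epoch of positive level. The partner of an epoch of level at least 2 is a nearest epoch, earlier or later, of higher rank. In both cases the partner has higher rank. At most two epochs of positive level have no partner. Let $\delta_i$ be the distance from epoch $i$ to its partner.

We process the epochs of positive level in order of increasing rank. An epoch without a partner costs $O(k^2|H|)$ by Theorem 12. Suppose $i$ has a partner $j>i$. Take $J$ from Lemma 13 and $\pi$ from Proposition 11, so that
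$$d(\sigma_i,\tau_i\pi)=O(\delta_i\,k|H|).$$
Replace $\tau_i,\sigma_{i+1},\dots,\tau_{j-1},\sigma_j$ by their compositions with $\pi$. The result is a schedule, because $\pi$ fixes the agents of the events in between and is realizable at $\sigma_j$. In the epochs in between, agents have only been renamed. So no distance changes except those of epochs $i$ and $j$. In particular, the bounds for all epochs processed earlier remain valid.

If $j<i$, apply the same argument with time and all arcs reversed. This exchanges entries and exits, and preserves the underlying graph and the lengths of plans.

It remains to bound $\sum\delta_i$. At level 1 we have $\delta_i\le2$. Among the epochs of higher levels, any two with $\delta_i>r$ are more than $r$ apart, since one of them outranks the other. Their contribution is therefore at most
$$\sum_{r=0}^{m}\Big(\frac{m}{r+1}+1\Big)=O(k\log k).$$
Moreover, $\delta_i$ is at most the distance to the next epoch of the same level, if there is one. So each level contributes at most $2m$, and there are at most $\nu\le\ell+2$ positive levels. ∎

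## 7 Conclusion and Outlook

One-way arcs make it NP-complete to decide whether a plan exists, but they have little effect on the worst-case length of plans. On strongly connected digraphs, the worst case is $\Theta(k^2n)$ for $9\le k<n$. The same holds for digraphs whose strongly connected components have corridors of bounded length. Over all digraphs with $n$ vertices, it lies between $\Omega(n^3)$ and $O(n^3\log n)$.

We have not been able to remove the logarithm. In our proof it arises only when the number of holes in a component with long corridors oscillates on many time scales, and we conjecture that $O(k^2n)$ moves always suffice. Our results also do not cover simultaneous rotations of fully occupied cycles. Plans are polynomial in that model too [8], and it would be interesting to determine the degree there.
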